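# Equidistribution of mass without equidistribution of zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how regular a weight on $\mathbb C^m$ must be for equidistribution of the masses of a sequence of polynomials to force equidistribution of their zeros. For every $m>100$ we construct a plurisubharmonic weight of class $C^{1,\,1-100/m}$ for which this implication fails. In every dimension we prove that it holds for weights of class $C^{1,\alpha}$ with $\alpha>1-2/(m+1)$, with no condition on the support of the equilibrium measure. Hence $C^{1,1}$ is the optimal Hölder hypothesis that does not depend on the dimension, and the critical exponent differs from $1$ by a quantity of exact order $1/m$.

## 1. Introduction

A *weight* is a continuous function $\varphi:\mathbb C^m\to\mathbb R$ with $\varphi(z)\ge(1+\epsilon)\log\|z\|$ for some $\epsilon>0$ and all large $\|z\|$. For large $n$ it defines a norm
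$$\|p\|_n^2=\int_{\mathbb C^m}|p|^2e^{-2n\varphi}\,dV_m$$
on the space $\mathcal P_n$ of polynomials of degree at most $n$, where $dV_m$ is Lebesgue measure. Let $\mathcal L$ be the class of plurisubharmonic (psh) functions $v\le\log^+\|z\|+O(1)$, and put
$$\varphi_e=\sup\{v\in\mathcal L: v\le\varphi\},\qquad \mu_\varphi=(dd^c\varphi_e)^m,\qquad S_\varphi=\operatorname{supp}\mu_\varphi .$$
Here $dd^c=\frac i\pi\partial\bar\partial$, so $\mu_\varphi$ is a probability measure. A sequence $p_n\in\mathcal P_n\setminus\{0\}$ has *equidistributed mass* if
$$\|p_n\|_n^{-2}|p_n|^2e^{-2n\varphi}dV_m\to\mu_\varphi\quad\text{weakly}.\tag{1.1}$$
It has *equidistributed zeros* if $\frac1n[Z_{p_n}]\to dd^c\varphi_e$ as currents. Hölder conditions on weights are understood locally.

Our main result is an example.

**Theorem 1.1.** *Let $m>100$ and $\alpha=1-100/m$. There are a psh weight $\varphi\in C^{1,\alpha}(\mathbb C^m)$, equal to $\|z\|^2/2$ for $\|z\|\ge1/2$, and polynomials $p_n\in\mathcal P_n$ such that:*

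1. *$S_\varphi$ is the closure of its interior;*
2. *(1.1) holds, and it still holds when the masses are restricted to $S_\varphi$;*
3. *no subsequence of $\frac1n[Z_{p_n}]$ converges to $dd^c\varphi_e$.*

Apart from the constant $100$, this exponent cannot be improved.

**Theorem 1.2.** *Let $m\ge1$ and let $\varphi$ be a weight of class $C^{1,\alpha}$ with $\frac{m-1}{m+1}<\alpha\le1$. Then every sequence with equidistributed mass has equidistributed zeros.*

Let $\alpha_m$ be the infimum of those $\alpha\in(0,1]$ for which the implication holds for all $C^{1,\alpha}$ weights on $\mathbb C^m$. The two theorems give
$$\frac2{m+1}\le1-\alpha_m\le\frac{100}m .$$

The passage from masses to zeros is due to Nonnenmacher and Voros [NV] and to Shiffman and Zelditch [SZ] for positively curved metrics. Zelditch [Ze] took up general $C^2$ metrics. Bayraktar [Ba, Theorem 2.4] proved the implication for continuous weights satisfying
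$$\mu_\varphi(\operatorname{Int}S_\varphi)=1,\tag{1.2}$$
and applied it to random polynomials with $C^{1,1}$ weights. Bayraktar and Bojnik [BB, Theorem 1.2] recently extended it to big line bundles, again under (1.2).

Both of these papers show that some hypothesis is needed by an example on the unit circle, credited in [Ba] to Bloom. Its extremal function $\log^+|z|$ has a corner. At the other end, Di Nezza and Trapani [DT] proved that a psh function lying below a $C^{1,1}$ barrier has the same Monge–Ampère measure as the barrier on the contact set. With Lemma 2.1 below and the domination principle, this makes (1.2) unnecessary for $C^{1,1}$ weights. They also showed that their theorem fails for continuous barriers. We know of no earlier counterexample with a $C^1$ weight or barrier.

Our construction uses the subdivision of Wermer-type sets [We] introduced by Dujardin [Du]. It also lengthens curves by rapidly oscillating holomorphic perturbations, as in Jones's complete bounded curves [Jo]. The proof of Theorem 1.2 uses Berman's regularization [Be] and the positivity argument of Schumacher [Sc] and Păun [Pa]. It was suggested by the Jones–Wolff theorem on planar harmonic measure [JW].

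In §2 we translate both theorems into statements about psh functions. The example is built in §3, and Theorem 1.2 is proved in §4. We close with some remarks in §5. Standard pluripotential theory is used as in [GZ].

## 2. Masses and Contact Sets

Recall that $\varphi_e$ is continuous, that $\varphi_e-\log^+\|z\|$ is bounded, and that $\varphi_e=\varphi$ on $S_\varphi$. The first lemma is the argument of [SZ] and [Ba].

**Lemma 2.1.** *Suppose that $\|p_n\|_n=1$ and (1.1) holds. Then $\frac1n\log|p_n|$ is relatively compact in $L^1_{loc}$. Every psh limit $v$ belongs to $\mathcal L$, satisfies $v\le\varphi_e$, and equals $\varphi_e$ on $S_\varphi$.*

*Proof.* The submean inequality on small balls gives $\frac1n\log|p_n|\le\varphi+o(1)$ locally uniformly. By (1.1), no subsequence tends to $-\infty$. Hence the sequence is relatively compact, and its limits lie in $\mathcal L$ and below $\varphi$. If $v(z)<\varphi(z)$, Hartogs' lemma shows that the mass of a ball about $z$ tends to zero along the subsequence. Thus $z\notin S_\varphi$. ∎

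We need the following converse. Balls are written $\mathbb B(z,r)$, and $\mathbb B=\mathbb B(0,1)$.

**Lemma 2.2.** *Let $u\le\varphi$ be continuous and psh, with $u=\frac12+\log\|z\|$ off $\mathbb B$ and $u\ne\varphi_e$. Suppose that $S_\varphi=\overline O$, where $O\subset\mathbb B$ is an open set on which $u=\varphi$ and $u$ is strictly psh. Then there are $p_n\in\mathcal P_n$ satisfying (2) and (3) of Theorem 1.1.*

*Proof.* Fix a ball $B\Subset O$. Add to $u$ a small nonnegative bump supported in $B$, obtaining $\tilde u\in\mathcal L$. By the weighted Siciak–Zaharjuta theorem [ST, Appendix B], on $\overline{\mathbb B}$ the function $\tilde u$ is the supremum of its minorants of the form $\frac1d\log|P|$ with $P\in\mathcal P_d$. Choose one that exceeds $u$ somewhere. It is at most $u$ off $B$, by the maximum principle outside $\mathbb B$. So $M=\sup(\frac1d\log|P|-u)$ is positive and is attained in $B$.

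The polynomials $q_n=P^{\lfloor n/d\rfloor}$ satisfy $|q_n|\le Ce^{n(u+M)}$ everywhere, $|q_n|\le Ce^{nu}$ off $B$, and $\|q_n\|_n\ge e^{nM-o(n)}$. After normalizing to $\|q_n\|_n=1$, their mass outside $B$ tends to zero and $|q_n|\le e^{nu+o(n)}$.

Approximate $\mu_\varphi$ by finite convex combinations $\sum a_j\delta_{y_j}$ with $y_j\in O$. Take small disjoint balls about the $y_j$ and form the corresponding sums $\sum\sqrt{a_j}\,q_{n,j}$. A diagonal choice gives polynomials $p_n$ of norm one satisfying (2) and $|p_n|\le e^{nu+o(n)}$.

If (3) failed, Lemma 2.1 would give a limit $v\le u$ with $dd^cv=dd^c\varphi_e$ and $v=\varphi_e$ on $S_\varphi$. The pluriharmonic function $v-\varphi_e$ is bounded above, hence zero. This contradicts $u\le\varphi_e$, $u\neq\varphi_e$. ∎

## 3. Construction of the Weight

In this section $m>100$ and $\alpha=1-100/m$.

**Proposition 3.1.** *There are a polynomially convex compact set $K\subset\mathbb C^m$ with $0\in\operatorname{Int}K$, and continuous psh functions $U\le V$ on $\mathbb C^m$, such that*
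$$V\in C^{1,\alpha},\qquad(dd^cV)^m=0\text{ on }\operatorname{Int}K,\qquad U=V\text{ on }\partial K,\qquad U(0)<V(0).$$

*Proof of Theorem 1.1.* After a dilation, $K\subset\mathbb B(0,1/8)$. Since $K$ is polynomially convex, there is a smooth psh function $\varsigma\ge0$ that vanishes on $K$ and is strictly psh off $K$ [Sto, Theorem 1.3.8].

For small $\epsilon>0$, define $\varphi$ on $\mathbb B(0,1/2)$ as a regularized maximum of $\frac1{16}+\epsilon(V+\varsigma)$ and $\|z\|^2/2$. We may arrange that it equals the first function near $K$ and the second near $\|z\|=1/2$. Extend it by $\|z\|^2/2$. Then $\varphi$ is psh and $C^{1,\alpha}$, strictly psh off $K$, and maximal on $\operatorname{Int}K$.

It follows that $\varphi_e=\varphi$ on $\mathbb B$, that $\varphi_e=\frac12+\log\|z\|$ elsewhere, and that $S_\varphi$ is the closure of $O=\mathbb B\setminus K$. The function equal to $U$ on $K$ and to $V$ elsewhere is psh, because at points of $\partial K$ it is touched from below by $U$. Hence Lemma 2.2 applies to $u=\varphi_e-\epsilon(V-U)\mathbf 1_K$. ∎

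Here is the idea behind the proposition. The Hopf lemma gives $V-U$ a definite slope where a curve on which $U$ is harmonic leaves $K$ smoothly. We coil the ends of these curves repeatedly, which lengthens their boundaries and lowers the slope. Each coiling weakens the pseudoconvexity of $\partial K$ in one direction. We use the $m$ directions in turn, so the loss is smaller when $m$ is large.

### 3.1. The inductive data

Put $\delta=4/m$. For an integer $N_0$, large in terms of $m$, set $s_0=1$ and
$$N_{k+1}=\lceil N_k^{1+\delta}\rceil,\quad s_{k+1}=s_k/N_k,\quad A_k=\log N_k,\quad\lambda_k=N_k^{-1/3},\quad b_k=A_k\lambda_ks_{k+1}.$$
Then $s_k\ge N_k^{-1/\delta}$, and $N_k=s_k^{-\delta+o(1)}$ as $k\to\infty$. Until the end of §3.4, constants $C$ depend only on $m$.

Write $\langle t\rangle_k=t+2^{-k-1}|t|$. This is a convex function with slopes in $[\frac12,\frac32]$. Let $\vartheta(w)=|w|^2$ for $|w|\le1$, and $\vartheta(w)=1+2\log|w|$ otherwise. It is subharmonic, $\vartheta\le|w|^2$, and $\vartheta\le|w|^2-1$ when $|w|=2$. With $\ell_c(w)=2\operatorname{Re}(\bar cw)-|c|^2$ we have
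$$\vartheta(w)-\ell_c(w)\ge\tfrac19|w-c|^2\qquad(|w|\le2,\ |c|\le\tfrac12).\tag{3.1}$$
Indeed, for $1\le|w|\le2$ we have $|w|^2-\vartheta(w)\le2(|w|-1)^2\le\frac89|w-c|^2$.

*Step $k$* leads from stage $k$ to stage $k+1$. An index $j\in\{1,\dots,m\}$ is *active* at step $l\ge0$ if $j\equiv l\pmod m$. It then *rests* at steps $l+1,\dots,l+4$. At all other steps it is *passive*. Put $\Lambda_k^j=s_{l+5}$ if $j$ rests at step $k$ after being active at step $l$, and $\Lambda^j_k=s_k$ otherwise.

Stage $k$ consists of the following objects.

* An open set $D_k$ and, for each $j$, a finite family $\mathcal F_k^j$ of functions holomorphic near $\overline{D_k}$.
* Finitely many disjoint bounded open *cells* $T\subset D_k$. A cell has a *type* $i$, functions $f_j\in\mathcal F_k^j$ for $j\ne i$ with $|f_j|<2$ on $T$, and a zero-free function $\zeta$ holomorphic near $\overline T$. We put
$$h_T=s_k\log|\zeta|+\sum_{j\ne i}\Lambda_k^j\,\vartheta(f_j).$$
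* Finitely many *patches of generation $k$*. A patch is a pair $(B,\sigma)$, with $B$ open and $\sigma$ psh and locally Lipschitz near $\overline B$.

For $\kappa=1,2,3$, let $\rho_k^{(\kappa)}(z)$ be the maximum of $\sigma(z)-\kappa b_l$ over the patches $(B,\sigma)$ of generation $l\le k$ with $z\in B$. Put
$$\rho_k=\rho_k^{(3)},\qquad D_0=\mathbb C^m,\qquad D_{k+1}=\{\rho_k<3s_{k+1}\}.$$
We maintain four properties.

**(P1)** For each $j$, the sets $\{|f|\le2\}\cap\overline{D_k}$ with $f\in\mathcal F_k^j$ are disjoint. On $\overline{D_k}$ we have $|df|\le\min\{(\Lambda_k^j)^{-1/2},N_k^2s_k^{-1/2}\}$.

**(P2)** On each cell, $|d\log\zeta|\le N_k^{3/4}s_k^{-1/2}$. If its type is active at step $k$, then $|d\log\zeta|\le N_k^{1/5}s_k^{-1/2}$.

**(P3)** We have $\langle h_T\rangle_k\le\rho_k+3b_k$ on $\overline T$, and $h_T\le\rho_k-N_k^{1/2}s_{k+1}$ on $\partial T$.

**(P4)** A patch of generation $k$ satisfies $|\nabla\sigma|\le N_k^{5/3}s_k^{1/2}$ on $B$. Each point of $\partial B$ lies in a previously added patch $(B',\sigma')$, of some generation $l$, with $\sigma\le\sigma'-3b_l$ at that point.

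By (P4), the functions $\rho_k^{(\kappa)}$ are psh and $N_k^2$-Lipschitz.

At stage $0$ take $\mathcal F_0^j=\{z_j\}$. Let $G=4\sum_j\vartheta(z_j/2)-M$, with $M=M(m)$ so large that $G\le-2$ on the closed polydisc $\Pi$ of radius $e^{11m}$. The only patch is $(\mathbb C^m,\langle G\rangle_0)$. There is one cell of each type $i$, given by
$$\zeta=e^{4-M}(z_i/2)^8,\qquad T=\{|h_T|<1,\ |z_j|<2\text{ for }j\ne i\}.$$
On $\overline T$ we have $|z_i|>2$ and $G-h_T=\sum_{j\ne i}(|z_j|^2-\vartheta(z_j))$. Properties (P1)–(P4) follow.

### 3.2. The inductive step

Drop the index $k$ from $N,A,\lambda,b,s$. Write $s'=s_{k+1}$, let $a$ be the active index, and put
$$\eta=\lambda/A^2,\qquad\tau=\lambda s'/A.$$
A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in $k$.

**Subdivision.** Put $\epsilon_j=N^{-1/2}$ for passive $j$, and $\epsilon_a=N^{-2/3}$. With $q=q_j=\lfloor1/(12A\epsilon_j)\rfloor$, let
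$$\mathcal C_j=\Big\{\frac{q+p}{4q}\,e^{2\pi\sqrt{-1}\,p'/q}:1\le p,p'\le q\Big\}.$$
These $q^2$ points lie in $\frac14\le|c|\le\frac12$ and are $3A\epsilon_j$-separated.

For passive $j$, let $\mathcal F_{k+1}^j$ consist of all $f'=(f-c)/\epsilon_j$ with $f\in\mathcal F_k^j$ and $c\in\mathcal C_j$. For resting $j$, keep $f'=f$. The new active family will be indexed by $\mathcal F_k^a\times\mathcal C_a$, and a cell will have one child for each choice of centres. Thus the numbers of functions and cells, like $1/s'$, are bounded by a fixed power of $N$.

**Peak functions.** Let $T$ have type $i$, and let $J$ be the set of non-resting indices $j\ne i$. For $c=(c_j)\in\prod_{j\in J}\mathcal C_j$ put
$$\xi=\xi_{T,c}=\zeta^N\exp\Big(N\sum_{j\in J}(2\bar c_jf_j-|c_j|^2)\Big).$$
The pseudoconvex open set $D^+=\{\rho_k<4s'\}$ is relatively compact in $D_k$ and lies in a fixed ball. On $\overline T\cap D^+$, inequality (3.1) and (P1)–(P3) give
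$$\log|\xi|\le\frac{h_T}{s'}-\frac N9\sum_{j\in J}|f_j-c_j|^2,\qquad h_T\le5s',\qquad|d\log\xi|\le CN^{5/4}s'^{-1/2}.\tag{3.2}$$
In particular, $\log|\xi|\le4-N^{1/2}$ on $\partial T\cap D^+$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Then $\tilde\xi=\chi(\log|\xi|+A^2)\,\xi$, extended by zero off $T$, is smooth on $D^+$. Both $\bar\partial\tilde\xi$ and $\Delta\tilde\xi$ are negligible.

Hörmander's theorem [Hö, Theorem 4.4.2] gives a holomorphic function $Q_{T,c}$ on $D^+$ with $\|Q_{T,c}-\tilde\xi\|_{L^2}\le C\|\bar\partial\tilde\xi\|_{L^2}$. Balls of radius $s'/N^2$ centred in $\overline{D_{k+1}}$ lie in $D^+$. By interior estimates for the Laplacian, $Q_{T,c}-\tilde\xi$ and its gradient are negligible on $\overline{D_{k+1}}$.

**The active family.** Given $f\in\mathcal F_k^a$ and $c_a\in\mathcal C_a$, let $Q$ be the sum of the $Q_{T,c}$ over all cells $T$ of type $\ne a$ with $f_a=f$, and all $c$ with component $c_a$. Put
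$$x=(f-c_a)/\epsilon_a,\qquad f'=(x-Q)/\eta .$$
These $f'$ form $\mathcal F_{k+1}^a$. The cells are disjoint and the centres are separated, so (3.2) yields, on $\overline{D_{k+1}}$,
$$|Q|\le Ce^{-\lambda|x|^2/9}\,\mathbf 1_{\{|f|\le2\}}+\text{negligible},\qquad|dQ|\le CN^{5/4}s'^{-1/2}.\tag{3.3}$$
Since $|dx|\le N^{1/6}s'^{-1/2}$, we obtain $|df'|\le N^2s'^{-1/2}\le s_{k+5}^{-1/2}$. Also $|f'|\le2$ implies $|x|\le C$. So for every non-resting $j$, on $\overline{D_{k+1}}$,
$$|f'|\le2\ \Longrightarrow\ |f-c_j|<A\epsilon_j\ \Longrightarrow\ |f|<1.\tag{3.4}$$
This proves (P1) at stage $k+1$, the derivative bounds for $j\neq a$ being immediate.

**New cells and patches.** A pair $(T,c)$ determines functions $f_j'\in\mathcal F^j_{k+1}$ for $j\ne i$. Define its *box* by
$$B=\{z\in T\cap D_{k+1}:\ |h_T|<s',\ \ |x|<A,\ \ |f_j'|<2\text{ for passive }j\ne i\}.$$
Here and in (3.5), anything involving $x$ is omitted when $i=a$. The boxes are disjoint, and $\overline B\subset T$ by (P3). Put $g=s'\log|\xi|+\sum_{j\ne i,a}\Lambda_{k+1}^j\vartheta(f_j')$. On $\overline B$ we have the identity
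$$h_T-g=\lambda s'|x|^2+s'\sum_{j\ne i\text{ passive}}\big(|f_j'|^2-\vartheta(f_j')\big)\ge0.\tag{3.5}$$
Consequently $|\log|\xi||\le C$ on $\overline B$.

If $i=a$, the new cell is $T'=B$ with $\zeta'=\xi$, so that $h_{T'}=g$. We add the patch $(T',\langle h_{T'}\rangle_{k+1})$.

If $i\ne a$, the new cell is $T'=B\cap\{|f_a'|<2\}$ with $\zeta'=x$. Replacing $\xi$ by the more slowly varying function $x$ is the point of the construction. By (3.2), $Q-\xi$ is negligible on $\overline B$. Hence $x=\xi+O(\eta)$ on $\overline{T'}$, and there
$$|\log|x||\le C,\qquad|h_{T'}-g|\le C\eta s'+3s_{k+5}\le\tau/100.\tag{3.6}$$
Put $R=g+\tau(\log^+|f_a'|-\frac13)$. We add first the patch $(B,\langle R\rangle_{k+1})$ and then the patch $(T',\langle h_{T'}\rangle_{k+1})$.

In both cases $T'$ has type $i$.

**Verification.** If $i\ne a$, then $|d\log\zeta'|\le CN^{1/6}s'^{-1/2}$. If $i=a$, the second part of (P2) gives $|d\log\zeta'|\le CN^{7/10}s'^{-1/2}$, and $i$ is not active at step $k+1$. This proves (P2). The gradient bound in (P4) follows from these estimates, (P1) and (3.2).

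We claim that
$$\langle g+\lambda s'\rangle_{k+1}\le\rho_k-b\quad\text{on }\partial B.\tag{3.7}$$
There are three cases.

* If $\rho_k=3s'$, the left side is at most $2s'$.
* If $|h_T|=s'$, it is at most $\langle h_T\rangle_k-2^{-k-2}s'+2\lambda s'$.
* Otherwise $|x|=A$, or $|f_j'|=2$ for a passive $j$. By (3.5) the left side is at most $\langle h_T\rangle_k-\frac12(A^2-1)\lambda s'$.

In the last two cases (P3) completes the proof of (3.7).

Since $|f'_a|\le N$ on $\overline B$, both $R$ and $h_{T'}$ are at most $g+\lambda s'$ on their domains. So (3.7) gives the boundary condition in (P4) at points of $\partial B$. At the remaining points of $\partial T'$ we have $|f_a'|=2$. There $h_{T'}\le R-\tau/3$ by (3.6), and hence
$$\langle h_{T'}\rangle_{k+1}\le\langle R\rangle_{k+1}-3b_{k+1}-\tau/7.$$
This proves (P4). It also shows that $h_{T'}\le\rho_{k+1}-\tau/7$ on all of $\partial T'$. As $\tau/7\ge N_{k+1}^{1/2}s_{k+2}$, the second part of (P3) follows. The first part holds by the choice of patches. The induction is complete.

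### 3.3. The compact set

On a box created at step $k$, the new patch functions are at most $2s_{k+1}$, while $\rho_k\ge-2s_{k+1}$. Therefore $\rho_k^{(\kappa)}$ increases uniformly to a continuous psh function $\rho^{(\kappa)}$. This limit is bounded below, tends to $+\infty$ at a logarithmic rate, and is at most $-1$ on $\Pi$. Put $\rho=\rho^{(3)}$ and
$$X=\{\rho^{(1)}\le0\}\ \subset\ K=\{\rho^{(2)}\le0\}\ \subset\ \bigcap_kD_k.$$
Both $X$ and $K$ are compact and polynomially convex. Write $d(z)=\operatorname{dist}(z,\partial K)$ and $r_k=N_k^{-3}s_k^{1/2}$.

**Lemma 3.2.** *(i) If $z\in K$, then $\rho\le2s_{k+1}$ on $\mathbb B(z,r_k)$.*

*(ii) If $z\in X$ and $d(z)<r_k$, then $\rho^{(2)}(z)\ge-3s_{k+1}$.*

*Proof.* Let $\kappa\in\{1,2\}$ and $\rho^{(\kappa)}(z)\le0$. We first show that $\rho_k^{(\kappa+1)}<0$ on $\mathbb B(z,r_k)$, treating the patches in their order of construction.

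Let $y\in\mathbb B(z,r_k)$ lie in a patch $(B,\sigma)$ of generation $l\le k$. Move from $y$ straight towards $z$, stopping at $z$ or at $\partial B$. At the stopping point $\sigma\le\kappa b_l$, either by assumption or by (P4) and the earlier patches. Along the way $\sigma$ changes by at most $N_l^{5/3}s_l^{1/2}r_l<b_l$. So $\sigma(y)<(\kappa+1)b_l$, as required.

Taking $\kappa=2$ gives (i), since all later patch functions are at most $2s_{k+1}$.

For (ii), take $\kappa=1$ and $y\in\partial K\cap\mathbb B(z,r_k)$. Since $\rho_k^{(2)}(y)<0=\rho^{(2)}(y)$, the point $y$ lies in a box created at step $k$. So it lies in a cell $T$ of stage $k$ with $h_T(y)>-s_{k+1}$. By (P1) and (P2), $h_T\ge-2s_{k+1}$ along the segment from $y$ to $z$, as long as it stays in $T$. Since $\rho_k<0$ on this segment, (P3) prevents it from reaching $\partial T$. Thus $z\in T$ and $\rho^{(2)}(z)\ge h_T(z)-3b_k\ge-3s_{k+1}$. ∎

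Let $W_k$ be the set of $z\in K$ such that, for at least $m-1$ indices $j$, some $f\in\mathcal F_k^j$ has $|f(z)|\le1$. These compact sets decrease, by (3.4).

**Lemma 3.3.** $\bigcap_kW_k\subset X$.

*Proof.* Let $z\in\bigcap W_k$. If $z$ lies in a cell of type $i$, then $|z_i|>2$, so the $m-1$ indices are those different from $i$. If $z$ also lies in a box of that cell, then (P1) and (3.4) force $|f_j'(z)|\le1$ for all the functions attached to the box. Hence $z\in T'$, and $R(z)<h_{T'}(z)$ when $R$ is defined.

Suppose $z\notin X$, so that $\sigma(z)>b_k$ for a patch of some generation $k$. By the preceding remark, and since $z\in K$, the point $z$ lies in a cell $T$ of stage $k$ with
$$b_k<\langle h_T(z)\rangle_k\le2b_k.$$
For $k=0$ this follows instead from $G(z)=h_T(z)$. Since $z\in W_{k+1}$ and $|h_T(z)|<s_{k+1}$, the point lies in a box of $T$, hence in a child $T'$. Now (3.5) and (3.6) give
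$$h_{T'}(z)\ge b_k/2-C\lambda_ks_{k+1}>2b_{k+1}.$$
This contradicts $z\in K$. ∎

### 3.4. The potential

Put $t_k^j=1/\#\mathcal F_k^j$. The ratio $t_k^j/s_k$ is multiplied by at most $A_k^3$ in a passive step, by $N_k$ in a resting step, and by at most $A_k^3\lambda_k$ in an active step. We claim that
$$t_k^j\le N_k^5s_k\ \text{ for all }j,\qquad t_{k+1}^a\le N_k^{-1/5}s_{k+1}\ \text{ if $a$ is active at step }k.\tag{3.8}$$
Up to the first active step of $j$, the ratio is at most $A_k^{3m}$. If it is at most $1$ just after an active step $l$, then it is at most $A_k^{3m}N_{\min(k,l+4)}^4$ for $l<k\le l+m$. Since $(1+\delta)^{m-4}\ge40$, at $k=l+m$ this is at most $N_k^{1/9}$. The active step then lowers it below $N_k^{-1/5}$. This proves (3.8) by induction.

Define
$$u_k^j=t_k^j\sum_{f\in\mathcal F_k^j}\log^+|f|+c_k^j,\qquad u_k=\sum_ju_k^j.$$
Here $c_0^j=0$, and $c^j_{k+1}-c^j_k$ equals $\log\epsilon_j$, $0$ or $\log(\epsilon_a\eta)$ according as $j$ is passive, resting or active. For the active index let
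$$\hat u_k=t_{k+1}^a\sum\log^+|x|+c_k^a+\log\epsilon_a,$$
which is the result of subdividing without subtracting $Q$.

Consider the function $q^{-2}\sum_{c\in\mathcal C_j}\log\max(|w-c|,\epsilon_j)-\log^+|w|$. For $|w|\ge1$ its modulus is at most $2^{1-q}$, by the rotational symmetry of $\mathcal C_j$. For $|w|\le1$ its modulus is at most $2$: on each circle of centres, the Riemann sum differs from the integral by $O(A/q)$. By (P1), a subdivision at step $k$ therefore changes the potential by at most $3t_k^j$.

Next, on $D_{k+1}$,
$$|u_{k+1}^a-\hat u_k|\le t_{k+1}^a\sum\big|\log\max(|x-Q|,\eta)-\log^+|x|\big|\le CN_k^{-1/30}s_{k+1}.\tag{3.9}$$
Indeed, at most one term has $|x|\le A_k$, and that term is $O(A_k)$. Each other term is at most $2|Q|/|x|$, and by (3.3) these sum to $O(\lambda_k^{-1/2})$. Now apply (3.8).

**Lemma 3.4.** *There is a continuous psh function $U$ on $\mathbb C^m$, with $|U|=O(\log(2+\|z\|))$, such that*
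$$|U-u_k|\le\sum_j(4t_k^j+3s_{k+1})\quad\text{on }\{\rho\le2s_{k+1}\}.\tag{3.10}$$

*Proof.* Fix $j$, with active steps $k_1<k_2<\cdots$. Put $v_l=\hat u_{k_{l+1}}$ for $l\ge0$, $e_l=s_{k_l+1}$ for $l\ge1$, and $e_0=\infty$. Subdivision does not shrink the domain of a family, and it preserves disjointness there. So $v_0$ is psh on $\mathbb C^m$, and $v_l$ is psh on $D_{k_l+1}\supset\{\rho\le e_l\}$. On that set, (3.8) and (3.9) give
$$|v_l-v_{l-1}|\le2^{-l}e_l/10.$$

Let $w_l=v_l+2^{-l}(\rho-e_{l+1}/4)$, and let $U^j(z)$ be the supremum of $w_l(z)$ over those $l$ with $\rho(z)<e_l$. We have $w_l<w_{l-1}$ on $\{\rho=e_l\}$, and $w_l\le w_{l-1}+C2^{-l}$ on $\{\rho\le e_l\}$. Hence $U^j$ is a uniform limit of continuous psh functions.

For $p<l$ we have $w_p\le v_l+\max(\rho,0)$ on $\{\rho<e_l\}$. It follows that $U^j=\lim v_l$ on $\{\rho\le0\}$, and that $0\le U^j-v_l\le\rho$ on $\{e_{l+1}\le\rho<e_l\}$. In the second case, $\rho\le2s_{k+1}$ implies $k_{l+1}\ge k$.

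Starting from $u_k^j$, the later subdivisions contribute at most $4t_k^j$ in total, and the errors (3.9) contribute at most $s_{k+1}$. Thus $U=\sum_jU^j$ satisfies (3.10). The growth bound holds because $U^j=w_0$ outside a compact set. ∎

In particular $u_k\to U$ uniformly on $K$, and
$$\Big|U-\sum_j\log^+|z_j|\Big|\le5m\quad\text{on }K.\tag{3.11}$$

### 3.5. Regularity and the envelope

From now on, constants may depend on $N_0$. Since $1+\alpha=2-25\delta$, we have $(1+\alpha)(1+\delta)(\frac12+3\delta)<1-5\delta$. Together with $N_k=s_k^{-\delta+o(1)}$, this gives
$$N_k^5s_k\le Cr_{k+1}^{1+\alpha}.\tag{3.12}$$

**Lemma 3.5.** *There is a compactly supported $\tilde U\in C^{1,\alpha}(\mathbb C^m)$ with $|U-\tilde U|\le C\operatorname{dist}(\cdot,K)^{1+\alpha}$.*

*Proof.* Let $z\in K$. By Lemma 3.2(i), both (P1) and (3.10) apply on $\mathbb B(z,r_k)$. Each $f\in\mathcal F_k^j$ varies there by at most $2/N_k$. So at most one term $\log^+|f|$ in each family fails to be pluriharmonic on this ball, and that term is at most $1$.

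By (3.8) and (3.12), for each $r\le r_0$ there is therefore a harmonic function $H_r$ with $|U-H_r|\le Cr^{1+\alpha}$ on $\mathbb B(z,r)$. The derivatives of order $p\le2$ of $H_r-H_{r/2}$ are $O(r^{1+\alpha-p})$ on $\mathbb B(z,r/4)$. Summing Taylor expansions over dyadic $r$ gives an affine function $L_z$ with
$$|U(y)-L_z(y)|\le C\|y-z\|^{1+\alpha},$$
uniformly in $z\in K$. By the growth of $U$ this holds for all $y$.

In particular $|L_z-L_y|\le C\|z-y\|^{1+\alpha}$ on $\mathbb B(z,\|z-y\|)$ for $y,z\in K$. This is the hypothesis of Whitney's extension theorem [Ste, Chapter VI], which provides $\tilde U$ with the $1$-jets $L_z$ on $K$. ∎

**Lemma 3.6.** *There is a constant $C_0$ such that every continuous psh function $v$ on $\mathbb C^m$ with $v\le U$ on $\partial K$ satisfies $v\le U+C_0d^{1+\alpha}$ on $K$.*

*Proof.* Fix $z\in\operatorname{Int}K$, and consider the functions $f\in\bigcup_j\mathcal F_k^j$ with $|f(z)|\le1$. Near $z$, the function $u_k$ is harmonic along every complex curve through $z$ on which these functions are constant. If $\phi$ is psh and $\epsilon>0$, then $\phi-u_k+\epsilon\|\cdot\|^2$ has no local maximum at $z$ along such a curve.

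If $z$ is outside the closed unit polydisc, there are at most $m-1$ such functions, so such a curve exists. Let $C_1$ be the oscillation of $U$ on $K$. Then $v-U+C_1\rho^{(2)}\le0$ on $\partial K$ and on the unit polydisc. Take $\phi=v+C_1\rho^{(2)}$, and let $k\to\infty$ and $\epsilon\to0$. We obtain $v-U\le-C_1\rho^{(2)}$ on $K$. By Lemma 3.2(ii) and (3.12), this proves the lemma on $X$.

Now let $y\in K\setminus X$. Choose a polynomial $P$ with $P(y)=1>\max_X|P|$. By Lemma 3.3, the compact set $Z=K\cap\{P=1\}$ misses $W_k$ for large $k$. At a point of $Z\cap\operatorname{Int}K$ there are then at most $m-2$ functions to keep constant, so the curve can be chosen inside $Z$. Hence $v-u_k+\epsilon\|\cdot\|^2$ attains its maximum over $Z$ on $\partial K$. In the limit, $v(y)\le U(y)$. ∎

*Proof of Proposition 3.1.* Put $\psi=\tilde U+C_2d^{1+\alpha}$, with $C_2>C_0$ so large that $\psi\ge U$. Let $V$ be the largest psh function on $\mathbb C^m$ below $\psi$. Then $U\le V\le\psi$, so $V=U$ on $\partial K$.

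Since $d^{1+\alpha}$ is an infimum of translates of $\|z\|^{1+\alpha}$, we have
$$\psi(z+h)+\psi(z-h)-2\psi(z)\le C\|h\|^{1+\alpha}.$$
Thus $\frac12\big(V(\cdot+h)+V(\cdot-h)-C\|h\|^{1+\alpha}\big)$ is a psh minorant of $\psi$, and $V$ satisfies the same inequality. For a radial mollifier $\chi_r$ this gives $0\le V*\chi_r-V\le Cr^{1+\alpha}$. Therefore
$$V*\chi_r*\chi_r-V*\chi_{r/2}*\chi_{r/2}=(V*\chi_r-V*\chi_{r/2})*(\chi_r+\chi_{r/2})$$
has derivatives of order $p\le2$ bounded by $Cr^{1+\alpha-p}$. Summing over dyadic $r$ shows that $V\in C^{1,\alpha}$.

By Lemma 3.6, $V<\psi$ on $\operatorname{Int}K$, so $V$ is maximal there by balayage. Finally, maximality and (3.11) give
$$V(0)\ge\min_{\partial\Pi}V\ge\min_{\partial\Pi}U\ge6m>5m\ge U(0).\qquad∎$$

## 4. Weights Above the Critical Exponent

The notation of this section is independent of §3. Let $\omega=dd^c\theta$, with $\theta=\frac12\log(1+\|z\|^2)$, be the Fubini–Study form on $\mathbb P^m$. Write $\omega_\phi=\omega+dd^c\phi$. The hypothesis of Theorem 1.2 says that
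$$\gamma:=m\,\frac{1-\alpha}{1+\alpha}<1.$$

### 4.1. Regularized densities

For $f\in C(\mathbb P^m)$ and $\beta>0$, let $\Phi_\beta[f]$ be the continuous $\omega$-psh solution of
$$\omega_\Phi^m=e^{\beta(\Phi-f)}\omega^m,$$
as in [Be]. For smooth $f$ it is smooth by the Aubin–Yau theorem, and it depends smoothly on parameters. The map $f\mapsto\Phi_\beta[f]$ is increasing and commutes with adding constants, so it is $1$-Lipschitz in the uniform norm. Put $\psi_\beta[f]=\beta(\Phi_\beta[f]-f)$, so that $\int e^{\psi_\beta[f]}\omega^m=1$.

For smooth $f$, the maximum principle gives $\psi_\beta[f]\le m\log C$ if $\omega_f\le C\omega$, and $\psi_\beta[f]\ge m\log c$ if $\omega_f\ge c\omega>0$. By approximation,
$$\|\psi_\beta[\phi]\|_\infty=o(\beta)\quad\text{as }\beta\to\infty,\tag{4.1}$$
uniformly on compact sets of continuous $\omega$-psh functions. A function $f\in C^{1,\alpha}$ lies within $Cr^{1+\alpha}$ of a smooth function with Hessian $O(r^{\alpha-1})$. Taking $r^{1+\alpha}=1/\beta$ gives
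$$\psi_\beta[f]\le\gamma\log\beta+C_f\qquad(\beta\ge1).\tag{4.2}$$

**Lemma 4.1.** *Let $\phi$ be continuous and $\omega$-psh, and let $g$ be continuous with $dd^cg\ge-\frac\beta2\omega_\phi$. Then*
$$\int\Big(g-\psi_\beta[\phi]-\log\int e^g\omega^m\Big)^+\omega_\phi^m\le2^m.$$

*Proof.* The function $\Phi'=\phi+(g-t)/\beta$ satisfies $\omega_{\Phi'}\ge\omega_\phi/2$. On $E=\{\Phi_\beta[\phi]<\Phi'\}=\{\psi_\beta[\phi]<g-t\}$, the comparison principle gives
$$2^{-m}\int_E\omega_\phi^m\le\int_Ee^{\psi_\beta[\phi]}\omega^m\le e^{-t}\int e^g\omega^m.$$
Integrate over $t\ge\log\int e^g\omega^m$. ∎

**Lemma 4.2.** *Let $u,V$ be continuous and $\omega$-psh. Put $w=V-u$ and $\phi_s=u+\frac12(w-s)^+$. Then $G(z)=\psi_\beta[\phi_{w(z)}](z)$ is continuous, and $dd^cG\ge-\beta(\omega_u+\omega_V)$.*

*Proof.* We first show that $\Phi(z,s)=\Phi_\beta[\phi_s](z)$ is jointly $\omega$-psh in $(z,\tau)$, where $s=\operatorname{Re}\tau$. This is the computation of [Sc] and [Pa]. The family $\phi_s=\frac12(u+\max(V-s,u))$ is jointly $\omega$-psh, and by uniform approximation we may replace it by a smooth such family.

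In an affine chart, $Y=\Phi+\theta$ satisfies $\log\det(Y_{j\bar k})=\beta Y-W$, where $W$ is psh in $(z,\tau)$. Let $c$ be the minimum of the Levi form of $Y$ over all lifts of $\partial_\tau$. This is a globally defined function, and we must show that $c\ge0$.

Consider a point where $c$ is minimal on its fibre, and move it to $(0,0)$. A substitution $z\mapsto z+\tau(b+Bz)$, with a suitable vector $b$ and matrix $B$, makes all $Y_{\tau\bar k}$ and $Y_{\tau j\bar k}$ vanish there, and keeps $W$ psh. Then $Y_{\tau\bar\tau}\ge c$, with equality at the point, so $Y_{\tau\bar\tau}$ has a local minimum there along the fibre. Differentiating the equation twice gives
$$\beta c=Y^{\bar kj}Y_{\tau\bar\tau j\bar k}+W_{\tau\bar\tau}\ge0.$$

Now $\phi_s$ decreases and $\phi_s+s/2$ increases with $s$, so the same is true of $\Phi$. Hence $\Phi(z,p-q)+\theta(z)+p/2$ is nondecreasing in $p$ and $q$, and it is psh when $p,q$ are regarded as real parts of complex variables. It therefore remains psh when we substitute the psh functions $p=V+\theta$ and $q=u+\theta$. This gives $\omega+dd^c\Phi(z,w(z))\ge-\omega_V/2$. Since $G=\beta(\Phi(z,w(z))-u)$, the lemma follows. ∎

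### 4.2. A uniqueness theorem

**Proposition 4.3.** *Let $f\in C^{1,\alpha}(\mathbb P^m)$ with $\gamma<1$. Let $u\le V\le f$, where $u,V$ are $\omega$-psh and $V$ is continuous. If $u=f$ on $S=\operatorname{supp}\omega_V^m$, then $u=V$.*

*Proof.* Suppose not. Choose a continuous $\chi\not\equiv0$ with $0\le\chi\le V-u$. Replace $u$ by the $\omega$-psh envelope of $V-\chi$, and then by the average of that envelope with $V$. We may thus assume that $u$ is continuous and $\omega_V\le2\omega_u$.

Put $w=V-u$. By the domination principle, $a=\omega_u^m(\{w>0\})$ is positive. Let $V_s=\max(V-s,u)$ and $\phi_s=\frac12(u+V_s)$. Then
$$\omega_u\le2\omega_{\phi_s},\qquad\omega_{V_s}\le2\omega_{\phi_s},\qquad\omega_V\le4\omega_{\phi_s}.\tag{4.3}$$
Define
$$R=\sum_{j=0}^{m-1}\omega_V^j\wedge\omega_u^{m-1-j},\qquad\nu=\mathbf 1_{\{w=0\}}(\omega_V^m-\omega_u^m),\qquad\nu_s=\mathbf 1_{\{w=s\}}\,\omega_{V_s}\wedge R.$$
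We discard the countably many $s>0$ for which $\omega_V\wedge R$ charges $\{w=s\}$. Since $\min(w,s)=V-V_s$ and $S\subset\{w=0\}$,
$$dd^c\min(w,s)\wedge R=\nu-\nu_s-\mathbf 1_{\{0<w<s\}}\,\omega_u^m.\tag{4.4}$$
Letting $s\to0$ shows that $\nu_s\to\nu$. Hence $0\le\nu\le\omega_V^m$, the measure $\nu$ has mass $a$, and the mass of $\nu_s$ tends to $a$. By (4.3), $\nu\le C\omega_{\phi_0}^m$ and $\nu_s\le C\omega_{\phi_s}^m$. In this proof $C$ depends only on $m$.

Put $I(\beta)=\int\psi_\beta[\phi_0]\,d\nu$. We have $\phi_0\le f$, with equality on $S$, so (4.2) gives
$$I(\beta)\le a\gamma\log\beta+O(1).\tag{4.5}$$
We shall prove that, for each $L\ge12$ and all $\beta\ge\beta_0(L)$,
$$I(L\beta)\ge I(\beta)+a\log L-C.\tag{4.6}$$
For large $L$, iterating (4.6) contradicts (4.5).

Let $F=\psi_\beta[\phi_0]$, $G(z)=\psi_{L\beta}[\phi_{w(z)}](z)$ and $H=\max(F,G)$.

*A gain at a positive level.* Put $g_s=F-\frac{L\beta}{16}|w-s|$. Since $|w-s|=2V_s-u-V+s$, (4.3) gives
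$$dd^cg_s\ge-(3+L/4)\beta\,\omega_{\phi_s}\ge-\tfrac12L\beta\,\omega_{\phi_s}.$$
By Fubini's theorem, the average of $\int e^{g_s}\omega^m$ over $0<s<1/\beta$ is at most $32/L$. Fix an admissible $s$ in this range for which the integral is at most $33/L$. On $\{w=s\}$ we have $g_s=F$ and $\psi_{L\beta}[\phi_s]=G$. For large $\beta$, Lemma 4.1 therefore yields
$$\int(H-F)\,d\nu_s\ge a\log L-C.\tag{4.7}$$

*Transfer to level zero.* Since $H-F\ge0$, identity (4.4) gives
$$\int(H-F)\,d\nu\ge\int(H-F)\,d\nu_s+\int\min(w,s)\,dd^c(H-F)\wedge R.\tag{4.8}$$
The positive measure $(dd^cF+\beta\omega_{\phi_0})\wedge R$ has mass $m\beta$. Hence $\int\min(w,s)\,dd^cF\wedge R\le m$.

To treat $H$, choose $\eta>0$, depending on $L$ but not on $\beta$, such that $(\omega_u+\omega_V)\wedge R$ gives $\{0<w<\eta\}$ mass at most $1/L$. For $\beta>1/\eta$ write
$$\min(w,s)=\chi_s+\frac s\eta\min(w,\eta).$$
Then $0\le\chi_s\le1/\beta$, and $\chi_s$ vanishes off $\{0<w<\eta\}$. By Lemma 4.2, $dd^cH\ge-L\beta(\omega_u+\omega_V)$, so $\int\chi_s\,dd^cH\wedge R\ge-1$. After integration by parts, the other term has modulus at most $2m\|H\|_\infty/(\beta\eta)$, which tends to zero by (4.1).

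Thus (4.7) and (4.8) give $\int(H-F)\,d\nu\ge a\log L-C$. Finally, $G=\psi_{L\beta}[\phi_0]$ on $S$, and Lemma 4.1 with $g=F$ gives $\int(H-G)\,d\nu\le C$. Subtracting proves (4.6). ∎

*Proof of Theorem 1.2.* The function $V=\varphi_e-\theta$ is bounded, while $\varphi-\theta\to+\infty$ at infinity. Truncating $\varphi-\theta$ smoothly above $\sup V$ gives $f\in C^{1,\alpha}(\mathbb P^m)$ with $V\le f\le\varphi-\theta$. Then $V$ is the $\omega$-psh envelope of $f$, so it is continuous on $\mathbb P^m$. Moreover $V=f$ on $S_\varphi=\operatorname{supp}\omega_V^m$.

Normalize $\|p_n\|_n=1$. By Lemma 2.1 and Proposition 4.3, every limit of $\frac1n\log|p_n|$ equals $\varphi_e$. The Poincaré–Lelong formula gives the convergence of the zero currents. ∎

## 5. Further Remarks

For $m>100$, the contact theorem of [DT] fails for barriers of class $C^{1,\,1-100/m}$. Indeed, take $u\le\varphi_e$ from the proof of Theorem 1.1. If their Monge–Ampère measures agreed on $\{u=\varphi_e\}$, this set would carry all the mass of $(dd^cu)^m$. The domination principle would then give $u=\varphi_e$.

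The polynomials in Theorem 1.1 are deterministic. The theorem limits what can be deduced from mass equidistribution alone, and does not assert that zeros of random polynomials fail to equidistribute for this weight.

The constant $100$ has not been optimized. Theorem 1.2 gives $\alpha_1=0$. We do not determine $\alpha_m$ for any $m\ge2$, and we leave open whether it is positive for $2\le m\le100$.
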